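# A Short Proof of the 1/(2d) Guarantee for On-line Vector Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the on-line *vector covering problem*, vectors from $[0,1]^d$ must be placed into bins as they arrive, so that as many bins as possible reach a sum of at least one in every coordinate. Alon, Azar, Csirik, Epstein, Sevastianov, Vestjens and Woeginger proved that for every $d\ge2$ and $0<\varepsilon<1$ there is a deterministic on-line algorithm with asymptotic worst case ratio $(1-\varepsilon)/(2d)$.

We give a short, self-contained proof of this theorem. Their recursive partitioning procedure is replaced by the greedy minimization of one weighted sum of squares, which is analyzed by a single averaging step. The algorithm has no parameter to tune, and its asymptotic worst case ratio is $1/(2d)$ itself.

**Keywords.** On-line algorithm, worst case ratio, covering problem, fair division, potential function.

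## 1 Introduction

**Problem statement.** An instance of $d$-dimensional *vector covering* is a finite list $X$ of vectors in $[0,1]^d$, to be distributed over bins. A bin is *covered* if its vectors add up to at least one in each of the $d$ coordinates. The objective is to maximize the number of covered bins.

**Approximation algorithms.** An *on-line* algorithm places each vector for good before it sees the next one, and it does not know the length of the list. Write $B(X)$ for the number of bins that an algorithm $B$ covers, and $\mathrm{OPT}(X)$ for the largest number that can be covered. The *asymptotic worst case ratio* of $B$ is

$$R_B=\liminf_{k\to\infty}\ \inf\{B(X)/k \mid \mathrm{OPT}(X)=k\}.$$

**Known results.** For $d=1$, Assmann, Johnson, Kleitman and Leung [3] showed that filling one bin after another gives the ratio $1/2$. For $d\ge2$, the main theorem of Alon et al. [1, Theorem 4.2] gives the ratio $(1-\varepsilon)/(2d)$ for every $0<\varepsilon<1$. The same paper shows that no on-line algorithm exceeds $2/(2d+1)$, and it also treats the off-line problem; we do not revisit these further results.

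The difficulty of the main theorem lies in a partitioning problem [1, Theorem 3.1]. The list has to be split on-line into $d$ parts so that the $i$-th part receives a $(1-\varepsilon)/d$ fraction of the total in coordinate $i$, up to an additive constant. The solution in [1] cuts the cube into infinitely many blocks, orders the coordinates in each block, and runs $d$ copies of a $(d-1)$-dimensional algorithm with a smaller $\varepsilon$.

The partitioning problem has since reappeared in fair division, where the coordinates are agents and the vectors are goods. Kawase and Sumita [9] obtained a deterministic algorithm with asymptotic ratio $1/d$ for the max-min objective. Hajiaghayi, Khani, Panigrahi and Springer [7] analyzed random assignment, which gives a randomized guarantee. Choo et al. [6] and Neoh and Teh [11] greedily minimize potential functions. Given each agent's largest value in advance, they secure a fraction $1/d$ and $19/30$, respectively, of the proportional share up to one good.

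To our knowledge, the shortest alternative route to the theorem is to derandomize the Chernoff bound with Raghavan's pessimistic estimators [12], as Benadè, Kazachkov, Procaccia and Psomas [4] do for envy. This requires an exponential potential, an estimate of its moments, and a rate fitted to $\varepsilon$. It gives a smaller additive constant than our argument, with a separate algorithm for each $\varepsilon$.

**New results.** We prove two statements, for arbitrary lists over $[0,1]^d$.

(1) A deterministic on-line rule gives the $i$-th part a $1/d$ fraction of the total $D$ in coordinate $i$, up to an error of at most $\sqrt2\,(1+D)^{3/4}$. This solves the partitioning problem for all $\varepsilon$ at once.

(2) For every $d\ge2$, a deterministic on-line algorithm for vector covering has asymptotic worst case ratio $1/(2d)$.

The contribution is the proof of (1). It uses no classification of the vectors, no induction on the dimension, no exponential moments and no $\varepsilon$. It consists of computing one mean square and bounding a sum by an integral. The passage from (1) to (2) is the reduction of [1], which we prove in full.

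**Other related results.** The ingredients of our proof are classical. Keeping a sum of squares small by comparing the best move with the average move is the standard way to balance vectors [2, Chapter 2], and it is close to Blackwell's approachability theorem [5]. Lehrer's extension of that theorem [10] measures each coordinate against its own accumulated activity, as we do. Decreasing weights that make the variances summable are familiar from the inequality of Hájek and Rényi [8]. No result from these sources is needed below.

**Organization of the paper.** Section 2 fixes the notation. Section 3 proves (1), and Section 4 deduces (2). Section 5 states two remaining questions.

## 2 Notation

The $i$-th component of a vector $x$ is $x_i$, and for a list $S$ we write $D_i(S)=\sum_{x\in S}x_i$. Every covered bin uses up at least one unit of every coordinate, so

$$\mathrm{OPT}(X)\le D_i(X)\qquad\text{for } 1\le i\le d. \tag{1}$$

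## 3 The Partitioning Problem: A Least Squares Rule

In this section the arriving vectors are assigned to $d$ parts $A_1,\dots,A_d$, and part $A_i$ is judged by coordinate $i$ alone.

**Theorem 3.1** *For every $d\ge1$ there is a deterministic on-line algorithm $A$ that splits every list $X$ over $[0,1]^d$ into parts $A_1,\dots,A_d$ with*

$$\Bigl|D_i(A_i)-\frac1d D_i(X)\Bigr|\ \le\ \sqrt2\,\bigl(1+D_i(X)\bigr)^{3/4}\qquad\text{for } 1\le i\le d. \tag{2}$$

*In particular, for every $0<\varepsilon<1$ there is a constant $c_{d,\varepsilon}$ such that for all $X$ and $i$,*

$$D_i(A_i)\ \ge\ \frac{1-\varepsilon}{d}D_i(X)-c_{d,\varepsilon}. \tag{3}$$

**Proof.** For the list $X$ seen so far and its current partition, put

$$r_i=\frac1dD_i(X)-D_i(A_i),\qquad T_i=1+D_i(X),\qquad \Phi=\sum_{i=1}^d\frac{r_i^2}{T_i^{3/2}}.$$

Algorithm $A$ has one step.

> Put the arriving vector into the part that makes the new value of $\Phi$ smallest, taking the lowest index in case of a tie.

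We show that $\Phi\le2$ at all times. Then every term of $\Phi$ is at most $2$, which is (2).

Let $x$ arrive, and consider the $d$ possible choices. Under all of them, $T_i$ becomes $T_i+x_i$. The deficit $r_i$ rises by $x_i/d$ under $d-1$ of the choices, and it falls by $(d-1)x_i/d$ under the remaining one. These changes sum to zero. Hence the average of the new $r_i^2$ over the $d$ choices is

$$r_i^2+\frac{d-1}{d^2}\,x_i^2\ \le\ r_i^2+\frac{x_i}{d}.$$

The best choice is no worse than the average, and $z^{-3/2}$ is decreasing. Therefore

$$\Phi_{\rm new}\ \le\ \sum_{i=1}^d\frac{r_i^2+x_i/d}{(T_i+x_i)^{3/2}}\ \le\ \Phi+\frac1d\sum_{i=1}^d\int_{T_i}^{T_i+x_i}z^{-3/2}\,\mathrm dz. \tag{4}$$

Initially $\Phi=0$ and $T_i=1$. For each $i$, the intervals of integration of successive vectors follow one another without overlap. Adding up (4) over the list gives

$$\Phi\ \le\ \int_1^\infty z^{-3/2}\,\mathrm dz\ =\ 2.$$

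Finally, (3) follows from (2) because $\sqrt2(1+z)^{3/4}-\varepsilon z/d$ is bounded above for $z\ge0$. ∎

The denominators are what make the rule work. Without them, the same averaging bounds $r_i$ only by the square root of the total over *all* coordinates, which may be far larger than $D_i(X)$. With them, each coordinate adds at most $2/d$ to the bound on $\Phi$, however large its total becomes.

The rule amounts to choosing a $k$ that maximizes $x_k(2r_k+2x_k/d-x_k)/(T_k+x_k)^{3/2}$, so it takes $O(d)$ arithmetic operations and square roots per vector. For a fixed $\varepsilon$ the square roots can be avoided. Take $T_i=(d/\varepsilon)^2+D_i(X)$ and replace the exponent $3/2$ by $2$. The same proof then gives $\Phi\le(\varepsilon/d)^2$, and hence (3) with $c_{d,\varepsilon}=d/\varepsilon$.

## 4 From Partitioning to On-line Vector Covering

We now let part $A_i$ take care of coordinate $i$ in all bins, following [1]. Let $G$ be the on-line procedure that cuts a sequence of numbers from $[0,1]$ into consecutive groups, closing a group as soon as its sum is at least one.

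**Observation 4.1** *(Assmann, Johnson, Kleitman, Leung [3]) On a sequence with sum $S$, procedure $G$ closes more than $(S-1)/2$ groups.*

**Proof.** Each closed group has sum less than $2$, and the numbers in no closed group have sum less than $1$. ∎

**Theorem 4.2** *For every $d\ge2$ there is a deterministic on-line algorithm $B$ for vector covering over $[0,1]^d$ with $R_B\ge1/(2d)$.*

**Proof.** Algorithm $B$ runs $A$ together with $d$ copies of $G$. When $A$ puts a vector $x$ into $A_i$, the number $x_i$ is passed to the $i$-th copy. If it joins the $j$-th group of that copy, then $x$ goes into bin $j$.

Bin $j$ is covered once all $d$ copies have closed their $j$-th group. By Observation 4.1, (3) and (1),

$$B(X)\ \ge\ \min_{1\le i\le d}\frac{D_i(A_i)-1}{2}\ \ge\ \frac{1-\varepsilon}{2d}\,\mathrm{OPT}(X)-\frac{c_{d,\varepsilon}+1}{2}.$$

Thus $R_B\ge(1-\varepsilon)/(2d)$ for every $0<\varepsilon<1$. Since $B$ does not depend on $\varepsilon$, we get $R_B\ge1/(2d)$. ∎

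This completes the proof of the guarantee of [1]. We add that the analysis is tight. For $n\ge2$, let $X$ consist of $n$ large vectors with all components $1-1/n$, followed by $n$ small vectors with all components $1/n$. Then $\mathrm{OPT}(X)=n$. By (2), applied to the first half of the list, each part receives at most $n/d+O(n^{3/4})$ large vectors, and $G$ groups them in pairs. The small vectors start at most one further group in each part. So $B$ uses at most $n/(2d)+O(n^{3/4})$ bins, and $R_B=1/(2d)$.

The theorem in [1] is worded with the equality $R_B=(1-\varepsilon)/(2d)$. To obtain exactly this value, send every vector meant for bin $j$ to bin $\lceil(1-\varepsilon)j\rceil$. Up to rounding, this multiplies both of our bounds by $1-\varepsilon$.

## 5 Discussion

We have obtained the on-line guarantee of [1], without its $\varepsilon$, from the single invariant $\Phi\le2$. Two questions are not settled by this argument.

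(Q1) Where between $1/(2d)$ and $2/(2d+1)$ is the best on-line ratio? This question comes from [1]. The example in Section 4 shows that an improvement needs a different algorithm.

(Q2) How small can the error in (2) be made? Replacing $3/2$ by any $\gamma>1$ in our proof gives the error $(\gamma-1)^{-1/2}(1+D_i(X))^{\gamma/2}$. The proof fails at $\gamma=1$, where the integral diverges.
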